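# The Price of Planning with Thompson-Sampled Candidates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep, sparse sampling and related planners keep their belief trees narrow by branching only on the optimal policies of $N$ models drawn from the posterior. We ask how much value this restriction costs when the rest of the planner is exact. For bandits with a fixed number $A$ of independent arms and effective horizon $T=1/(1-\gamma)$, we prove that the worst-case gap to the Bayes-optimal value is $\Theta(\sqrt T\,N^{-1/(A-1)})$. The upper bound holds for every product prior, and our bounds match within a factor $O(\sqrt{\ln 4N})$ uniformly in $A$. The gap therefore closes, but it takes exponentially many candidates in $A$. With three correlated arms, no number of candidates suffices. Under the uniform prior with many arms, polynomially many candidates lose $\Omega(T/\ln^2T)$, while the Bayes-optimal policy loses $O(\sqrt T)$.

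## 1 INTRODUCTION

A reinforcement learning agent must collect reward while it is still learning how rewards are produced. *Bayesian reinforcement learning* turns this into a planning problem over beliefs, whose solution is the Bayes-optimal policy. The planning tree is too large to expand, so practical planners keep only a few branches at each node.

One way to choose these branches is to draw $N$ models from the current belief and keep their optimal policies. This is the candidate generator of Deeper Sparser Sampling (DSS), due to Grover, Basu and Dimitrakakis (2020). With $N=1$ the planner has no choice and performs Thompson sampling. Larger $N$ can only help. *Does the planner approach the Bayes-optimal value as $N$ grows, and at what rate?*

In this paper, we answer this question for multi-armed bandits. The difficulty is that an action is proposed according to its probability of being best, and a Bayes-optimal action can be very unlikely to be best. For example, a safe arm may be preferable to each of $A-1$ risky arms although each of them beats it with probability $1-x$. It is then proposed with probability $x^{A-1}$. We show that this example gives the exact worst-case exponent when the arms are independent.

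Section 2 defines the problem and reviews related work. Section 3 describes the policy behind our upper bound. Section 4 contains the main results, Section 5 treats the uniform prior, and Section 6 discusses limitations. The lemmas are proved in the Appendix.

## 2 BACKGROUND AND RELATED WORK

### 2.1 Bayesian Bandits

A bandit is a Markov decision process (MDP) with one state, so its deterministic stationary policies are its arms.

**Definition 1 (Bayesian bandit).** Each arm $k\in[A]$ has an unknown reward distribution $\theta_k$ on $[0,1]$, with mean $\mu_k$. A belief $\beta$ is a distribution of $\theta=(\theta_1,\dots,\theta_A)$. In rounds $t=0,1,\dots$, the agent plays an arm $a_t$ and observes $r_t\sim\theta_{a_t}$. For $\gamma\in(0,1)$, a policy $\pi$ has value $v^\pi_\beta=\mathbb E\sum_t\gamma^tr_t$, and $v^*_\beta=\sup_\pi v^\pi_\beta$.

We write $T=1/(1-\gamma)$ and $\alpha=A-1$. The letters $c,C$ denote positive universal constants that may change from line to line.

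Ties are broken uniformly. Formally, arm $k$ has the *score* $Z_k=(\mu_k,U_k)$, where the $U_k$ are independent, unobserved and uniform on $[0,1]$. Scores are ordered lexicographically. The best arm $k^*$ has the largest score, and $\mu^*=\mu_{k^*}$. Let
$$p_k(\beta)=\mathbb P(k^*=k),\qquad m_k(\beta)=\mathbb E\mu_k,\qquad \Delta_k(\beta)=\mathbb E\mu^*-m_k(\beta).$$

If $\beta_t$ is the posterior in round $t$, the regret of $\pi$ is
$$R^\pi(\beta)=T\,\mathbb E\mu^*-v^\pi_\beta=\mathbb E\sum_t\gamma^t\Delta_{a_t}(\beta_t).$$
Let $\beta^k$ be the random posterior after one play of arm $k$. The optimal regret $R=\inf_\pi R^\pi$ satisfies
$$R(\beta)=\min_k\{\Delta_k(\beta)+\gamma\,\mathbb ER(\beta^k)\},\tag{1}$$
and we call a minimiser a *Bayes-optimal arm*. Since a signal can be ignored, the posterior $\beta'$ after any signal satisfies
$$\mathbb ER(\beta')\le R(\beta).\tag{2}$$

### 2.2 Planning with Sampled Candidates

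**Definition 2 ($N$-candidate policy).** In each round $t$, an $N$-candidate policy receives independent arms $S_1,\dots,S_N\sim p(\beta_t)$ and plays one of them. Its choice may depend on the history, the candidates and private randomness.

The best value $v^N_\beta$ of such a policy solves
$$v^N_\beta=\mathbb E\max_{k\in\{S_1,\dots,S_N\}}\big\{m_k(\beta)+\gamma\,\mathbb Ev^N_{\beta^k}\big\}.$$
This is the DSS recursion with an exact generator, exact expectations and unlimited depth, when each candidate is run for $K=1$ step. Conversely, DSS with an exact generator and replanning in every round is an $N$-candidate policy, whatever its other parameters. Hence $v^*_\beta-v^N_\beta$ is the error that no further search can remove.

### 2.3 Related Work

Earlier methods differ in whether they act on a posterior sample directly or use it to guide a search.

**Myopic:** Thompson sampling (Thompson, 1933) has regret $O(\sqrt{AT})$ (Bubeck and Liu, 2013; Lattimore and Szepesvári, 2019). This bounds our gap, but the bound does not decrease with $N$. Sellke and Valiant (2026) prove that, with independent arms, Thompson sampling plays suboptimal arms at most twice as often as any policy, in expectation. Their guarantee concerns the number of mistakes and not their size. Guez, Silver and Dayan (2014) give MDPs in which optimising sampled models is far from Bayes-optimal. Russo and Van Roy (2018) show that targeting the best arm is wasteful when arms are plentiful.

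**Lookahead:** Sparse sampling (Kearns, Mansour and Ng, 1999) subsamples outcomes but expands every action. Wang et al. (2005) choose the expanded actions by Thompson sampling, and Grover et al. (2020) extend this to $K$-step policies. Their error bound has a term of order $N^{-1/2}$ and further terms that do not depend on $N$, so it leaves convergence open. Kobiela and Gutmann (2026) select among several Thompson samples by lookahead and information criteria, and observe that such a set can miss useful actions. Min, Maglaras and Moallemi (2019) interpolate between Thompson sampling and the Bayes-optimal policy in a different way, by changing the problem solved for each sample.

**Our contribution:** To our knowledge, we give the first convergence rate in $N$ for planning with Thompson-sampled candidates, together with a matching lower bound. The upper bound needs no concentration, smoothness or support condition on the prior.

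The analysis uses the information-ratio method (Russo and Van Roy, 2016) with the square-root potential of Lattimore and Szepesvári (2019). It also replaces arms by independent posterior copies, a device used in another form by Sellke and Valiant (2026).

## 3 FREEZE AND SUBSTITUTE (FS)

To bound the gap from above, it is enough to exhibit one good $N$-candidate policy. In this section the arms are independent and $A\ge3$. We set
$$\varepsilon=16N^{-1/\alpha}$$
and assume $\varepsilon\le1/8$.

FS follows the Bayes-optimal policy of a virtual bandit. When that policy requests an arm that is not on offer, FS plays a *stand-in*, which is almost certainly better and much more likely to be proposed.

**Lemma 1 (Stand-in).** Fix a product belief, an arm $i$ and $0<u\le1/8$. Let $X$ be a random score independent of $(Z_k)_{k\ne i}$. Suppose that $p_i\le u^\alpha$ and $\mathbb P(X>\max_{k\ne i}Z_k)\le u^\alpha$. Then some arm $j\ne i$ satisfies
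$$\mathbb P(Z_j<X)\le2u\qquad\text{and}\qquad p_j\ge u^{\alpha-1}/4.$$

Arms are initially *live*. To *freeze* arm $k$, FS draws $(\tilde\theta_k,\tilde U_k)$ from the current posterior of $(\theta_k,U_k)$ and keeps this draw forever. The virtual mean $\tilde\mu_k$ and score $\tilde Z_k$ are those of the draw for a frozen arm, and the true ones for a live arm.

Let $D_t$ be the set of frozen arms. The *virtual belief* $\tilde\beta_t$ agrees with $\beta_t$ on live arms and is a point mass at $\tilde\theta_k$ for $k\in D_t$. In distribution, freezing changes the virtual belief exactly as revealing $\theta_k$ would.

We write $\mathbb P_t,\mathbb E_t$ for conditioning on everything known just before the candidates of round $t$ are seen, and $p_{t,k}=p_k(\beta_t)$. FS monitors
$$M_t=\varepsilon^\alpha\big(1+2(A-|D_t|)\big)+\sum_{k\in D_t}\Big[p_{t,k}+\mathbb P_t\big(\tilde Z_k>\max_{l\ne k}Z_l\big)\Big].$$
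In each round, it forms two disjoint lists $L_1,L_2$ from $S_3,\dots,S_N$, each of length $n=\lfloor(N-2)/2\rfloor\ge N/4$.

> **Algorithm 1: FS, round $t$**
>
> 1. Unless retired, freeze every live arm $k$ with $p_{t,k}\le\varepsilon^\alpha$.
> 2. If $M_t>\min\{\varepsilon,8^{-\alpha}\}$, *abort*: play $S_1$ in this and every later round.
> 3. If retired, set $i_t=i_{t-1}$. Otherwise let $i_t$ be a Bayes-optimal arm for $\tilde\beta_t$, and *retire* if $i_t$ is frozen.
> 4. Set $u_t=p_{t,i_t}^{1/\alpha}$ if $i_t$ is live, and $u_t=M_t^{1/\alpha}$ otherwise. If $u_t\le1/8$, obtain $j_t$ from Lemma 1 with $\beta_t$, $i_t$, $u_t$ and $X=\tilde Z_{i_t}$.
> 5. If $S_1$ is frozen, play $S_1$.
> 6. Else, if $i_t$ is live and appears in $L_1$, play $i_t$.
> 7. Else, if $j_t$ is defined and appears in $L_2$, play $j_t$.
> 8. Else, play $S_2$.

The algorithm has three parts:

1. Lines 1, 3 and 6 follow the virtual plan. A known arm that is Bayes-optimal once can be played optimally forever (see Berry and Fristedt, 1985). This is why the request stays fixed after retirement.
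2. Lines 4, 7 and 8 replace a requested arm that is frozen or missing.
3. Lines 2 and 5 protect against a frozen arm being best after all.

## 4 THEORETICAL ANALYSIS

Our main result needs one assumption.

**Assumption 1.** Under the prior, $\theta_1,\dots,\theta_A$ are independent.

Every posterior then has the same property. Let $G(A,N,T)$ be the supremum of $v^*_\beta-v^N_\beta$ over these priors.

**Theorem 1.** For all $A\ge2$, $N\ge1$ and $T\ge A$,
$$\frac{c\,\sqrt{AT}\;N^{-1/(A-1)}}{\sqrt{\min\{A,\ln4N\}}}\;\le\;G(A,N,T)\;\le\;C\sqrt{AT}\;N^{-1/(A-1)}.$$
The upper bound also holds for $T<A$. The lower bound uses Bernoulli arms. It remains valid, for any $K$, if candidates are drawn only once every $K$ rounds.

The bounds match up to a constant whenever $A$ or $N$ is fixed. The number of candidates needed to guarantee a gap of at most $\eta\sqrt T$ lies between $(c/\eta)^{A-1}$ and $\lceil(C\sqrt A/\eta)^{A-1}\rceil$. For $N\le e^A$, exact planning improves on the worst-case gap of Thompson sampling by a factor of at most $C\sqrt{\ln 4N}$.

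Independence is needed exactly from three arms onwards.

**Theorem 2.** For $A=2$, every prior satisfies $v^*_\beta-v^N_\beta\le C\sqrt T/N$. For $A=3$ and every $T\ge3$, some prior satisfies $v^*_\beta-v^N_\beta\ge c\sqrt T$ for all $N$.

### 4.1 Proof Overview

Let $\zeta$ be the round in which FS aborts, and $\sigma\le\zeta$ the first round in which it retires or aborts. Either may be infinite. For $t<\sigma$, the requested arm is missing from $L_1$ with probability $s_t=(1-p_{t,i_t})^n$. By (1) and (2), the observation it would provide is worth
$$g_t=\gamma\big(R(\tilde\beta_t)-\mathbb E_tR(\tilde\beta_t^{\,i_t})\big)=\Delta_{i_t}(\tilde\beta_t)-(1-\gamma)R(\tilde\beta_t)\in[0,1].$$
We call $\Gamma=\mathbb E\sum_{t<\sigma}\gamma^ts_tg_t$ the *waiting error*. The next lemma controls all other losses.

**Lemma 2 (Substitution Error).** In the setting of Section 3,
$$R^{\rm FS}(\beta)\le\mathbb ER(\tilde\beta_0)+\Gamma+C\varepsilon\sqrt{AT}.$$

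To control $\Gamma$, we show that information about a rarely proposed arm has little value. Let $\bar R_i(\beta)=\mathbb ER(\beta\mid\theta_i)$ be the optimal regret when $\theta_i$ is revealed at the start, and let $\Psi_i=R-\bar R_i\ge0$.

**Lemma 3 (Value of Perfect Information).** For $A\ge3$ and every product belief,
$$\Psi_i(\beta)\le C\sqrt{AT}\;p_i(\beta)^{1/\alpha}.$$

**Lemma 4 (Waiting Error).** In the setting of Section 3, $\Gamma\le C\varepsilon\sqrt{AT}$.

The last two lemmas cover two arms and the lower bounds.

**Lemma 5 (Two Arms).** For $A=2$ and any prior, $v^*_\beta-v^N_\beta\le C\sqrt T/N$.

**Lemma 6 (Safe Arm).** Let $T\ge A$ and $x=(4N)^{-1/\alpha}$. Some product prior on Bernoulli arms has
$$v^*_\beta-v^N_\beta\ge2^{-10}x\sqrt{T/(1-x)},$$
also when candidates are drawn once every $K$ rounds. For $A=3$, some correlated prior has gap at least $2^{-11}\sqrt T$ for all $N$.

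*Proof of Theorems 1 and 2.* Lemmas 5 and 6 give Theorem 2, and Lemma 5 gives the upper bound of Theorem 1 for $A=2$.

Let $A\ge3$. If $\varepsilon>1/8$, always playing $S_1$ suffices, since its regret is at most $\sqrt{2AT}$ by (3) below. Otherwise, combine Lemmas 2 and 4 with $\mathbb ER(\tilde\beta_0)\le R(\beta)$.

The lower bound follows from Lemma 6, because $x\ge N^{-1/\alpha}/4$ and $1-x\le\min\{1,\ln(4N)/\alpha\}$. ∎

## 5 ANALYSIS OF THE UNIFORM PRIOR

The prior of Lemma 6 is tuned to $N$ and $T$. With many arms, a large gap appears already under the standard Beta$(1,1)$ prior.

**Theorem 3.** Let $T\ge2$ be an integer and $A\ge4T$. For Bernoulli arms with independent uniform means and every $N\ge 1$,
$$v^*_\beta\ge T-C\sqrt T,\qquad v^N_\beta\le T-\frac{cT}{\ln T\,\ln(NT)}.$$

A loss of order $\sqrt T$ therefore requires $N=\exp(\Omega(\sqrt T/\ln T))$. The reason is that an arm which has failed about $\ln(NT)$ times is no longer proposed, however often it has succeeded. The planner cannot keep an excellent arm even after finding one. This extends the failure described by Russo and Van Roy (2018) from Thompson sampling to every rule for choosing among its samples. The proof is in Appendix B.

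## 6 DISCUSSION AND FUTURE WORK

With independent arms, Thompson-sampled candidates support near-Bayes-optimal planning uniformly over priors. In the worst case, however, the required number of samples is exponential in the number of actions. This suggests combining the generator with proposals that reflect the belief as a whole. For instance, the arm with the highest prior mean achieves the benchmark used in Lemma 6.

The lower bounds apply to MDP planners, since bandits are MDPs. The upper bound does not extend to all MDPs, even with a single unknown parameter. Take three absorbing states with rewards $b$, $1/2$ and $3/4$, where $b$ is an unknown fair bit. From the initial state, one action leads to the first of them and another to the second. A third action leads to the first or the third with equal probability. It is optimal in neither model, yet its expected reward is $5/8$ against $1/2$ for the others. The gap is $\gamma T/8$ for every $N$.

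Our upper bound concerns exact planning with $K=1$, and does not address running time. We leave open the factor $\sqrt{\min\{A,\ln4N\}}$ in Theorem 1, and the rate for MDPs with Dirichlet priors.

---

# Supplementary Material

## A Proofs of Section 4

We begin with a lemma that holds for any prior and policy. Let $\pi_t(k)=\mathbb P_t(a_t=k)$. For an event $B$, define
$$\kappa^B_t(k)=\operatorname{Cov}_t(\mathbf 1_B,\mu_k),\qquad I^B_t=\sum_k\pi_t(k)\,\kappa^B_t(k)^2.$$

**Lemma 7 (Information).** Let $\tau$ be a stopping time. Let $B$ be determined by $(\theta,U)$ and the history at $\tau$, and put $q_t=\mathbb P_t(B)$.

(i) For every $z>0$, $\ \mathbb E_\tau\sum_{t\ge\tau}I^B_t\,\mathbf 1\{q_t\le z\}\le2z^2$.

(ii) Let $\nu_t$ be adapted nonnegative vectors with total mass at most a constant $w$, such that $q_t\nu_t\le\pi_t$. Then
$$\mathbb E_\tau\sum_{t\ge\tau}\gamma^{t-\tau}\sum_k\nu_t(k)|\kappa^B_t(k)|\le\sqrt{2wTq_\tau}.$$

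*Proof.* Condition on the history and on $a_t=k$, and write $q=q_t$, $q'=q_{t+1}$. The action carries no information about $(\theta,U)$. Hence $\mathbb Eq'=q$ and $\kappa^B_t(k)=\mathbb E[(q'-q)(r_t-\tfrac12)]$. By Cauchy–Schwarz,
$$\kappa^B_t(k)^2\le\tfrac14\,\mathbb E(\sqrt{q'}-\sqrt q)^2\;\mathbb E(\sqrt{q'}+\sqrt q)^2\le2q^{3/2}\big(\sqrt q-\mathbb E\sqrt{q'}\big).$$
Thus $I^B_t\le2q_t^{3/2}\lambda_t$, where $\lambda_t=\sqrt{q_t}-\mathbb E_t\sqrt{q_{t+1}}\ge0$. From any stopping time $\tau'\ge\tau$, the $\lambda_t$ have conditional expected sum at most $\sqrt{q_{\tau'}}$. Taking the first time at which $q_t\le z$ proves (i).

In (ii), the inner sum vanishes if $q_t=0$. Otherwise it is at most $(wI^B_t/q_t)^{1/2}\le(2w\sqrt{q_t}\,\lambda_t)^{1/2}$. Apply Cauchy–Schwarz over time and outcomes, using $\mathbb E_\tau\sqrt{q_t}\le\sqrt{q_\tau}$. ∎

Write $\kappa_t^k$ for $\kappa_t^{\{k^*=k\}}$, and $\mathbf 1_k$ for the $k$-th unit vector. The one-round regret of Thompson sampling is
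$$\Delta^{\rm TS}_t=\sum_kp_{t,k}\Delta_k(\beta_t)=\sum_k\kappa^k_t(k).$$
Part (ii) with $\nu_t=\mathbf 1_k$ gives the discounted form of the known bound
$$R(\beta)\le R^{\rm TS}(\beta)\le\sum_k\sqrt{2Tp_k(\beta)}\le\sqrt{2AT}.\tag{3}$$

We also use an elementary fact. If $Y\ge0$ on $B$, $Y\le0$ off $B$, and $q=\mathbb P(B)$, then
$$\operatorname{Cov}(\mathbf 1_B,Y)=(1-q)\,\mathbb E[Y\mathbf 1_B]-q\,\mathbb E[Y\mathbf 1_{B^c}]\ge(1-q)\,\mathbb EY^+.\tag{4}$$

### Proof of Lemma 1

Let $F_k(y)=\mathbb P(Z_k<y)$. There is a score $y$ with $\prod_{k\ne i}F_k(y)=u^\alpha$. Indeed, take its first coordinate to be a $u^\alpha$-quantile of $\max_{k\ne i}\mu_k$, and choose the second by continuity.

Let $X'=\max\{X,y\}$. The $F_k$ are nonnegative and nondecreasing, so Chebyshev's association inequality gives
$$\prod_{k\ne i}\mathbb EF_k(X')\le\mathbb E\prod_{k\ne i}F_k(X')=\mathbb P\big(X'>\max_{k\ne i}Z_k\big)\le2u^\alpha.$$
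Hence some $j\ne i$ has $\mathbb EF_j(X')\le2u$. This gives both $\mathbb P(Z_j<X)\le2u$ and $F_j(y)\le2u$.

If $Z_j\ge y$ and $Z_k<y$ for all $k\ne i,j$, then the best arm is $j$ or $i$. Therefore
$$p_j\ge\frac{1-F_j(y)}{F_j(y)}\,u^\alpha-p_i\ge\big(\tfrac12-2u\big)u^{\alpha-1}\ge\tfrac14u^{\alpha-1}.\qquad∎$$

### Proof of Lemma 2

**Step 1: the monitor.** When arm $k$ is frozen, $\tilde Z_k$ is a copy of $Z_k$ that is independent of the other scores. Its bracket in $M_t$ therefore has conditional mean $2p_{t,k}\le2\varepsilon^\alpha$, and is a martingale afterwards. So $M_t$ is a nonnegative supermartingale, and
$$\mathbb EM_0\le3A\varepsilon^\alpha\le(3\varepsilon)^\alpha\le9\varepsilon^2.\tag{5}$$
Let $W=\sup_tM_t^{1/\alpha}$. The maximal inequality and $\alpha\ge2$ give
$$\mathbb P(W>z)\le\min\{1,(3\varepsilon/z)^2\},\qquad\mathbb EW\le6\varepsilon,\qquad\mathbb P(\zeta<\infty)\le24\varepsilon.\tag{6}$$
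By (3), the rounds $t\ge\zeta$ contribute at most $24\varepsilon\sqrt{2AT}$ to the regret. From now on, $t<\zeta$.

**Step 2: missing arms.** Line 5 is used with probability $h_t=\sum_{k\in D_t}p_{t,k}\le M_t\le\varepsilon$. Set $s_t=1$ if $i_t$ is frozen. Set $f_t=(1-p_{t,j_t})^n$, or $f_t=1$ if $j_t$ is undefined. Given that line 5 is not used, the action has law
$$\pi'_t=(1-s_t)\mathbf 1_{i_t}+s_t(1-f_t)\mathbf 1_{j_t}+s_tf_t\,p(\beta_t).$$

Say that round $t$ has *level* $\ell$ if $2^{\ell-1}\varepsilon<u_t\le2^\ell\varepsilon$. We always have $u_t\ge\varepsilon$, and $\ell\ge1$ if $i_t$ is live. We claim that
$$s_t\le16^{-\ell}A^{-2}\ \text{ if $i_t$ is live},\qquad\quad s_tf_t\le\varepsilon^2\ \text{ always}.\tag{7}$$
Recall that $n\ge(16/\varepsilon)^\alpha/4$, and that $e^{-z}\le z^{-2}$ for $z>0$. For live $i_t$,
$$s_t\le\exp\big(-(8\cdot2^\ell)^\alpha/4\big)\le16\cdot64^{-\alpha}\,16^{-\ell}\le16^{-\ell}A^{-2}.$$
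If $j_t$ is defined, Lemma 1 gives $f_t\le\exp(-n\varepsilon^{\alpha-1}/4)\le e^{-1/\varepsilon}\le\varepsilon^2$. Otherwise $i_t$ is live and $u_t>1/8$, so $s_t\le\exp(-(2/\varepsilon)^\alpha/4)\le\varepsilon^2$.

The rest of the proof depends on $N$ only through (7).

**Step 3: one round.** Let $\tilde\Delta_t=\Delta_{i_t}(\tilde\beta_t)$ and $\delta_t=\mathbb E_t(\tilde\mu_{i_t}-\mu_{j_t})^+$, with $\delta_t=0$ if $j_t$ is undefined. Put
$$e_t=s_t(1-f_t)\delta_t+s_tf_t\Delta^{\rm TS}_t,\qquad H_t=\sum_{k\in D_t}\Big[\kappa^k_t(k)-\sum_l\pi'_t(l)\kappa^k_t(l)\Big].$$
Then
$$\mathbb E_t\Delta_{a_t}(\beta_t)\overset{(a)}{=}H_t+\sum_l\pi'_t(l)\,\mathbb E_t\big[\mathbf 1\{k^*\notin D_t\}(\mu^*-\mu_l)\big]\overset{(b)}{\le}H_t+\tilde\Delta_t+e_t.\tag{8}$$

(a) follows by expanding the covariances, using $\pi_t=\sum_{k\in D_t}p_{t,k}\mathbf 1_k+(1-h_t)\pi'_t$.

(b) uses that $\mu^*\le\max_k\tilde\mu_k$ when $k^*$ is live. The expectation is thus at most $\tilde\Delta_t$ for line 6, and at most $\tilde\Delta_t+\delta_t$ for line 7. For line 8, its average is at most $\Delta^{\rm TS}_t$.

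**Step 4: the term $H_t$.** Apply Lemma 7(ii) to $\{k^*=k\}$ from the time $k$ is frozen. Take $\nu_t=\mathbf 1_k+\pi'_t$ until $\zeta$, and $\nu_t=0$ afterwards. This is allowed because $p_{t,k}\le h_t\le1-h_t$. Summing over $k$ and using (5),
$$\mathbb E\sum_{t<\zeta}\gamma^tH_t\le2A\sqrt{T\varepsilon^\alpha}\le6\varepsilon\sqrt{AT}.$$

**Step 5: the term $e_t$.** We show that
$$\mathbb E\sum_{t<\zeta}\gamma^te_t\le C\varepsilon\sqrt{AT}.\tag{9}$$
Apply Lemma 7(ii) to each event $\{k^*=k\}$ with $\nu_t=\frac12s_tf_t\mathbf 1_k$. By (7), the terms $s_tf_t\Delta_t^{\rm TS}$ contribute at most $2\varepsilon\sqrt{AT}$.

For the remaining terms, let $w_t=s_t(1-f_t)$ and $B_t=\{Z_{j_t}<\tilde Z_{i_t}\}$. Lemma 1 gives $\mathbb P_t(B_t)\le2u_t\le1/4$. By (4),
$$\delta_t\le\tfrac43\big(|\kappa_t^{B_t}(j_t)|+\mathbf 1\{i_t\text{ live}\}\,|\kappa_t^{B_t}(i_t)|\big).$$
Each arm appearing on the right is played with probability at least $w_t/2$. Hence
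$$w_t\delta_t\le3\sqrt{s_tI_t^{B_t}}.$$
We sum this over the rounds of level $\ell$, in which $\mathbb P_t(B_t)\le2^{\ell+1}\varepsilon$, using Lemma 7(i) and Cauchy–Schwarz.

*Before retirement*, $B_t$ is one of at most $A^2$ fixed events $\{Z_j<Z_i\}$. By (7), level $\ell$ contributes at most
$$3\big(16^{-\ell}A^{-2}\cdot T\cdot A^2\cdot2(2^{\ell+1}\varepsilon)^2\big)^{1/2}\le C2^{-\ell}\varepsilon\sqrt T.$$

*After retirement*, $B_t$ is one of at most $A$ events fixed at time $\sigma$. Conditionally on the history at the first such round of level $\ell$, that level contributes at most $C2^\ell\varepsilon\sqrt{AT}$. Such a round exists only if $W>2^{\ell-1}\varepsilon$, which has probability at most $36\cdot4^{-\ell}$ by (6).

Summing over $\ell$ proves (9).

**Step 6: the term $\tilde\Delta_t$.** Let $\tilde R_t=R(\tilde\beta_t)$. Playing a live arm updates $\tilde\beta_t$ by Bayes' rule, and playing a frozen arm leaves it unchanged. By (2), neither playing nor freezing increases $\tilde R_t$ in expectation. For $t<\sigma$, line 6 is used with probability $(1-h_t)(1-s_t)\ge1/4$, so
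$$\tilde R_t-\gamma\,\mathbb E_t\tilde R_{t+1}\ge(1-\gamma)\tilde R_t+(1-h_t)(1-s_t)g_t.$$
The right side is at least $g_t/4$. Telescoping and (3) give $\mathbb E\sum_{t<\sigma}\gamma^tg_t\le4\sqrt{2AT}$. The right side is also at least $\tilde\Delta_t-(\varepsilon+s_t)g_t$. Telescoping again gives
$$\mathbb E\Big[\sum_{t<\sigma}\gamma^t\tilde\Delta_t+\gamma^\sigma\tilde R_\sigma\Big]\le\mathbb E\tilde R_0+\Gamma+4\varepsilon\sqrt{2AT}.$$

If FS retires at $\sigma$, then $i_\sigma$ is a known arm under $\tilde\beta_\sigma$, and (1) gives $\tilde R_\sigma=T\tilde\Delta_\sigma$. From then on, $\tilde\Delta_t=\mathbb E_t[\max_k\tilde\mu_k-\tilde\mu_{i_\sigma}]$ is a nonnegative martingale. So the left side above is at least $\mathbb E\sum_{t<\zeta}\gamma^t\tilde\Delta_t$.

Inserting Steps 4–6 into (8) completes the proof. ∎

### Proof of Lemma 3

If $p_i>8^{-\alpha}$, the claim follows from (3). Otherwise, take any $\varepsilon\in(0,1/8]$ with $\varepsilon^\alpha\ge p_i$. Run FS with this $\varepsilon$, and with $L_1$ and $L_2$ both replaced by $[A]$. The result is an ordinary policy, so its regret is at least $R(\beta)$.

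The probabilities of missing an arm are now $s_t=0$ for live $i_t$ and $f_t=0$ for frozen $i_t$. Thus (7) holds, $\Gamma=0$, and the proof of Lemma 2 applies. Arm $i$ is frozen in round $0$, so $\mathbb ER(\tilde\beta_0)\le\bar R_i(\beta)$ by (2). Hence
$$R(\beta)\le\bar R_i(\beta)+C\varepsilon\sqrt{AT}.$$
Let $\varepsilon$ decrease to $p_i^{1/\alpha}$. ∎

### Proof of Lemma 4

Fix an arm $i$. We use $\Psi_i(\tilde\beta_t)$ as a potential for $t<\sigma$.

**Effect of playing.** Let $Q_t(k)=\Psi_i(\tilde\beta_t)-\gamma\,\mathbb E_t\Psi_i(\tilde\beta_t^k)$. For frozen $k$ the virtual belief does not change, so $Q_t(k)\ge0$. For live $k$,
$$Q_t(k)=\big[R(\tilde\beta_t)-\gamma\,\mathbb E_tR(\tilde\beta_t^k)\big]-\big[\bar R_i(\tilde\beta_t)-\gamma\,\mathbb E_t\bar R_i(\tilde\beta_t^k)\big].$$

The first bracket equals $\tilde\Delta_t$ if $k=i_t$. By (2), it is always at least $(1-\gamma)\tilde R_t=\tilde\Delta_t-g_t$.

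The second bracket is at most $\Delta_k(\tilde\beta_t)$, by averaging (1) over $\theta_i$. If $k=i$, it equals $(1-\gamma)\bar R_i(\tilde\beta_t)\le\tilde\Delta_t-g_t$, because playing $i$ reveals nothing once $\theta_i$ is known.

Consequently, for live $k$,
$$Q_t(i_t)\ge g_t\mathbf 1\{i_t=i\},\qquad Q_t(k)\ge-g_t-\big(m_{i_t}(\beta_t)-m_k(\beta_t)\big).$$
The difference of means is at most $\delta_t$ for $k=j_t$, and at most $\Delta_k(\beta_t)$ for every $k$. Averaging over lines 5–8 gives
$$\mathbb E_tQ_t(a_t)\ge\tfrac14g_t\mathbf 1\{i_t=i\}-s_tg_t-e_t.\tag{10}$$

**Effect of freezing.** Freeze arms one at a time. Suppose $k$ is frozen in round $t$, and let $b$ be the virtual belief just before. To be best under $b$, arm $k$ must be best among the live arms. In that case the true best arm lies in $D_t$. Hence $p_k(b)\le h_t\le M_t$.

Freezing $k$ does not increase $R$ in expectation. It decreases $\bar R_i$ in expectation by $\mathbb E\Psi_k(b\mid\theta_i)$. By Lemma 3 and Jensen's inequality, this is at most $C\sqrt{AT}\,M_t^{1/\alpha}$. There are at most $A$ freezings, so by (6) they add at most $CA\varepsilon\sqrt{AT}$ to the expected potential.

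**Summation.** Fix $\ell\ge1$, and let $\tau$ be the first round before $\sigma$ that has level $\ell$ and $i_\tau=i$. As above, $p_i(\tilde\beta_\tau)\le p_{\tau,i}+h_\tau$. Lemma 3 then gives
$$\Psi_i(\tilde\beta_\tau)\le C\sqrt{AT}\,(2^\ell\varepsilon+W).$$
Telescope (10) from $\tau$ to $\sigma$, add the effect of freezing, and use (6) and (9). We obtain
$$\mathbb E\sum_{t<\sigma}\gamma^tg_t\,\mathbf 1\{i_t=i,\ t\text{ has level }\ell\}\le4\Gamma+CA2^\ell\varepsilon\sqrt{AT}.$$
Multiply by the bound on $s_t$ in (7), and sum over $i$ and $\ell\ge1$:
$$\Gamma\le\frac4{15A}\,\Gamma+C\varepsilon\sqrt{AT}.$$
Since $\Gamma\le T$ is finite, the lemma follows. ∎

### Proof of Lemma 5

For $N\le2$, use (3). For $N\ge3$, play a Bayes-optimal arm $i$ for $\beta_t$ whenever it is a candidate, and otherwise play the other arm $j$. Write $p=p_{t,i}$ and $s=(1-p)^N$. Telescoping gives
$$R^\pi(\beta)-R(\beta)=\mathbb E\sum_t\gamma^t\big[\Delta_{a_t}(\beta_t)+\gamma R(\beta_{t+1})-R(\beta_t)\big]\le\mathbb E\sum_t\gamma^tY_t,$$
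where $Y_t=s\,\Delta_j(\beta_t)$ and the inequality uses (1) and (2).

We have $Y_t=0$ if $p\in\{0,1\}$. Otherwise, apply (4) to $B=\{k^*=i\}$ and $\mu_i-\mu_j$, and then Cauchy–Schwarz:
$$Y_t^2\le\frac{s^2}{(1-p)^2}\big(|\kappa^B_t(i)|+|\kappa^B_t(j)|\big)^2\le\frac{(1-p)^{N-2}}{1-s}\,I^B_t.$$
Counting the occurrences of $i$ among the candidates shows that
$$1-s\ge(N-1)p(1-p)^{N-2}\qquad\text{and}\qquad 1-s\ge\tbinom N3p^3(1-p)^{N-3}.$$
Thus $Y_t^2\le C\min\{(Np)^{-1},(Np)^{-3}\}\,I^B_t$.

For $\ell\in\mathbb Z$, apply Lemma 7(i) with $z=2^\ell/N$ to both possible events $B$. The rounds with $2^{\ell-1}<Np\le2^\ell$ contribute at most $C2^{-|\ell|}/N^2$ to $\mathbb E\sum_tY_t^2$. Hence $\mathbb E\sum_tY_t^2\le C/N^2$, and Cauchy–Schwarz gives $\mathbb E\sum_t\gamma^tY_t\le C\sqrt T/N$. ∎

### Proof of Lemma 6

Let $y=1-x$ and $\Lambda=1/(16\sqrt{yT})$. Since $y\ge1-4^{-1/\alpha}\ge3/(4\alpha)$ and $T\ge A$, we have $\Lambda\le1/4$.

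One *safe* arm has mean $1/2$, so $v^*_\beta\ge T/2$. Each of the other $\alpha$ arms is independently *bad* with probability $x$. A bad arm has mean $1/2-\Lambda$, and a good arm has mean $1/2+x\Lambda/64$.

**The safe arm is rarely offered.** It is best only when all risky arms are bad. The posterior probability of this event has mean $x^\alpha$ in every round. So the safe arm is a candidate in any given round with probability at most $Nx^\alpha=1/4$. The same is true if the candidates were drawn in round $K\lfloor t/K\rfloor$.

**Risky arms remain uncertain.** Let $\rho_{t,k}$ be the posterior probability that arm $k$ is bad. Put $\psi(z)=z-1-\ln z\ge0$ and
$$\phi(\rho)=y\big[\psi(\rho/x)+\psi((1-\rho)/y)\big],$$
so that $\phi(\rho_{0,k})=0$.

By Bayes' rule, playing $k$ increases $\phi(\rho_{t,k})$ in expectation by $y$ times the sum of two Kullback–Leibler divergences. These are the divergences from the predictive law to the bad law and to the good law. All means lie in $[1/4,3/4]$ and within $2\Lambda$ of each other, and $\operatorname{kl}(z,z')\le(z-z')^2/(z'(1-z'))$. The predictive mean lies between the bad and good means, so the increase is at most $\frac{64}3y\Lambda^2=1/(12T)$.

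If $\rho\le x/8$, then
$$\phi(\rho)\ge y\,\psi(1/8)+\tfrac78x+y\ln y\ge\tfrac78-\tfrac1e>\tfrac12.$$
By Markov's inequality, $\mathbb P(\min_k\rho_{t,k}\le x/8)\le1/6$ for $t\le T$.

**Conclusion.** In each round $t\le T$, with probability at least $1/2$ the policy plays a risky arm with $\rho_{t,k}>x/8$. So it plays a bad arm with probability at least $x/16$. As $\sum_{t\le T}\gamma^t\ge T/2$, its value is at most
$$\frac T2+\frac{Tx\Lambda}{64}-\frac T2\cdot\frac{x\Lambda}{16}=\frac T2-2^{-10}x\sqrt{T/y}.$$

**Correlated arms.** Take $x=y=1/2$ and two risky arms, exactly one of which is bad, chosen uniformly. The safe arm is never best, so it is never a candidate. Apply the same argument to the single potential $\phi(\rho_t)$, where $\rho_t$ is the posterior probability that the first risky arm is bad.

A play of either risky arm increases the expected potential by at most $1/(12T)$. By symmetry, $\phi(\rho)>1/2$ whenever $\min\{\rho,1-\rho\}\le1/16$. The same conclusion follows for every $N$, with a gap of at least $2^{-11}\sqrt T$. ∎

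## B Proof of Theorem 3

**The Bayes-optimal value.** We use the run strategy of Berry et al. (1997), with $m=\lceil\sqrt T\rceil$. Try fresh arms, discard each at its first failure, and keep forever the first arm that succeeds $m$ times in a row.

An arm passes this test with probability $1/(m+1)$, so the search has at most $m$ failures in expectation. The retained arm fails with probability $1/(m+2)$ per round. All arms fail the test with probability at most $e^{-A/(m+1)}\le(m+1)/(4T)$. Thus
$$T-v^*_\beta\le m+\frac T{m+2}+\frac{m+1}4\le C\sqrt T.$$

**Candidate policies.** Consider the first $T$ rounds, during which at least $3T$ arms are unplayed. A played arm with $s$ successes and $f$ failures, where $s+f<T$, has a Beta$(s+1,f+1)$ posterior. Its probability of being best is at most
$$\mathbb E\mu^{3T}=\prod_{l=0}^f\frac{s+1+l}{s+1+l+3T}\le4^{-(f+1)}.$$
Let $b=\lceil\log_4(NT^2)\rceil$. Take a union bound over the $T$ rounds, the $N$ candidates and the at most $T$ played arms. With probability at least $3/4$, no arm is proposed after its $b$-th failure.

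Let $J_k$ be the position of the $b$-th failure in the reward sequence of arm $k$. The number of failures in $l$ plays is uniform on $\{0,\dots,l\}$. So $\mathbb P(J_k>l)\le b/(l+1)$, and $\mathbb E\min\{J_k,T\}\le b(1+\ln T)$.

Let $O$ be the set of arms played in the first $T$ rounds. The event $\{k\in O\}$ is independent of the reward sequence of arm $k$. On the event of probability at least $3/4$ above, $T\le\sum_{k\in O}\min\{J_k,T\}$. Taking expectations gives
$$\tfrac34T\le\mathbb E|O|\cdot b(1+\ln T).$$
The first play of an arm fails with probability $1/2$, and $\gamma^t\ge1/e$ for $t<T$. Therefore every $N$-candidate policy $\pi$ satisfies
$$T-v^\pi_\beta\ge\frac{\mathbb E|O|}{2e}\ge\frac{3T}{8e\,b(1+\ln T)}\ge\frac{cT}{\ln T\,\ln(NT)}.\qquad∎$$
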